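# A Best-of-All-Worlds Algorithm for Partial Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one algorithm that adapts to the difficulty of every outcome sequence in every finite partial monitoring game. Let $k$ be the number of actions, $m$ the number of signals per action, and $T$ the number of rounds. With high probability against an adaptive opponent, the regret is at most $\tilde O(k^2m)$ times the instance-dependent complexity of the hardest *stochastic* problem obtained by averaging the outcomes over an interval. This factor involves neither the number of outcomes nor any observability constant. It improves to $\tilde O(km)$, which is optimal, when the same action can be verified on all intervals. The algorithm also outputs a valid bound on its own regret. Every algorithm with this ability must pay the same complexity in the stochastic regime, up to polynomial factors in $k$ and $\log T$. As consequences, we obtain high-probability best-of-both-worlds and corruption bounds for all observable games, variance-dependent bounds, and $\tilde O(\sqrt T)$ adversarial regret in the easy regions of hard games. We also show that intervals cannot be replaced by prefixes.

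## 1 Introduction

In partial monitoring (PM), a learner repeatedly chooses one of $k$ actions while an opponent chooses one of $d$ outcomes. The learner receives a signal but need not see its loss. The minimax regret of a nontrivial game is of order $\sqrt T$ if the game is *locally observable*, $T^{2/3}$ if it is only *globally observable*, and $T$ otherwise (Bartók et al., 2014; Lattimore and Szepesvári, 2020a).

The theory for i.i.d. outcomes is much finer. There the regret depends on how costly it is to verify a good action *at the actual outcome distribution* (Bartók et al., 2012; Komiyama et al., 2015). This cost can be far below what the observability class suggests.

Best-of-both-worlds (BOBW) algorithms aim to exploit easy data without assuming that the data are easy. Tsuchiya et al. (2023) gave the first ones for PM, with one algorithm for non-degenerate locally observable games and another for globally observable games. Their bounds, and the later improvements, describe an environment by its gaps and corruption level, and a game by its worst-case observability. They do not give, for example, $\sqrt T$ regret in a hard game whose competitive actions are easy to compare.

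We ask whether one algorithm can attain the instance-dependent complexity of the stochastic theory on *all* sequences of *all* games. We show that it can.

**Table 1.** Regret bounds, omitting game-dependent constants. Paired entries refer to locally and globally observable games, and $\Delta$ is the minimum gap. The last row holds with probability $1-1/T$ against adaptive opponents.

| algorithm | stochastic | adversarial | other sequences |
|---|---|---|---|
| Komiyama et al. (2015) | optimal constant $\times\log T$ | – | – |
| Lattimore and Szepesvári (2020b) | – | $\sqrt T$, $T^{2/3}$ | – |
| Tsuchiya et al. (2023) | $\frac{\log^2T}{\Delta}$, $\frac{\log^2T}{\Delta^2}$ | $\tilde O(\sqrt T)$, $\tilde O(T^{2/3})$ | self-bounding regimes |
| Tsuchiya et al. (2024) | $\frac{\log T}{\Delta}$, $\frac{\log T}{\Delta^2}$ | $\tilde O(\sqrt T)$, $\tilde O(T^{2/3})$ | self-bounding regimes |
| **Proposed** | local complexity $\times\log^2T$ | $\tilde O(\sqrt T)$, $\tilde O(T^{2/3})$ | complexity of the hardest interval, on every sequence |

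### 1.1 Contribution of This Study

We measure difficulty by a *local complexity* $\mathcal D$, the least regret at which a fixed action distribution can verify its own performance.

- Theorem 2 bounds the regret on every sequence by the largest value of $\mathcal D$ over its intervals. It makes no assumption on observability, degeneracy, or uniqueness of the optimal action.
- Corollary 6 gives explicit bounds for the stochastic, corrupted, and adversarial regimes, for sequences of small variance, and for easy regions of hard games.
- Theorem 7 shows instance optimality, up to factors polynomial in $k$, $m$, and $\log T$, among algorithms that certify their own regret. The competitor may be tailored to the instance and needs to be valid only for i.i.d. outcomes.
- Theorem 8 shows that a factor $km$ is necessary, and that replacing intervals by prefixes costs a power of $T$.

Two limitations remain. For general sequences, the upper bound $k^2m$ and the lower bound $km$ differ by a factor $k$. Also, our stochastic bound grows as $\log^2T$, whereas $\log T$ is possible if only the adversarial pseudo-regret is controlled. The exponent $2$ is unavoidable for our stronger guarantee, already for two-armed bandits (Auer and Chiang, 2016, Theorem 1).

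### 1.2 Technical Summary

The algorithm forecasts the next outcome and plays a best response. It also explores each action at a rate inversely proportional to that action's cumulative gap under the forecasts. These gaps only grow, so exploration is cheap. If all of them become large, the learner has beaten every fixed action and can restart for free.

Since losses are hidden, a forecast can match all signals and still misjudge the losses. We therefore choose forecasts that are pessimistic about the learner relative to a reference distribution. The reference is uniform over the actions whose gaps have always been known to within a budget. The key step, Lemma 4, shows that such an action exists as long as the local complexity is small, however often the best action changes.

### 1.3 Related Work

BOBW algorithms originate with Bubeck and Slivkins (2012); see also Zimmert and Seldin (2021) and Dann et al. (2023). For PM, the bounds of Tsuchiya et al. (2023) were sharpened by Tsuchiya et al. (2024) and Tsuchiya and Ito (2024). Lee et al. (2021) combine near instance optimality with worst-case robustness in linear bandits. Bilodeau et al. (2023) adapt to unknown convex constraints under full information. Bartók et al. (2012) adapt to easy regions in stochastic PM. Mitra and Gopalan (2020) ask for adaptive adversarial bounds in locally observable games and in locally observable parts of hard games.

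Our complexity is the constrained decision-estimation coefficient of Foster et al. (2023), evaluated at one distribution. Foster et al. (2022) and Lattimore (2022) control adversarial regret by worst-case quantities of this kind. Wagenmaker and Foster (2023) study the cost of finding a good exploration plan in stochastic problems, which is the cost that appears in Theorem 8(a).

We borrow defensive forecasting from Vovk et al. (2005), calibrated play in PM from Perchet (2011), and inverse gap weighting from Abe and Long (1999). Biasing beliefs by their value follows Zhang (2022) and Xu and Zeevi (2023). Paying for errors with negative regret follows Auer and Chiang (2016).

## 2 Background

**Notation.** Let $\mathcal P_d$ be the probability simplex in $\mathbb R^d$, and let $k,T\ge2$. Action $a$ has a loss vector $\ell_a\in[0,1]^d$ and a matrix $S_a\in[0,1]^{m\times d}$ whose column $x$ is the law of the signal under outcome $x$. Deterministic feedback is the case where all columns are unit vectors.

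For $\mu,\mu'\in\mathbb R_+^d$, define
$$V(\mu)=\min_a\langle\ell_a,\mu\rangle,\qquad \Delta_a(\mu)=\langle\ell_a,\mu\rangle-V(\mu),\qquad H_a^2(\mu,\mu')=\sum_{\sigma}\Big(\sqrt{(S_a\mu)_\sigma}-\sqrt{(S_a\mu')_\sigma}\Big)^2 .$$
For $p\in\mathcal P_k$, the symbols $\ell_p$, $\Delta_p$, and $H_p^2$ denote averages over $a\sim p$.

The function $H_a$ satisfies the triangle inequality. Its square is jointly convex and positively homogeneous, so adding the same nonnegative vector to both arguments cannot increase it. Adding an element of $\mathcal P_d$ to $\mu$ increases $V(\mu)$ by a number in $[0,1]$ and changes $\Delta_a(\mu)$ by at most $1$.

**Partial Monitoring.** In round $t$, the opponent selects $\nu_t\in\mathcal P_d$ using the whole past, and the learner selects $p_t\in\mathcal P_k$. The outcome $x_t\sim\nu_t$ and the action $A_t\sim p_t$ are drawn independently, and the learner receives a signal $\sigma_t$. The regret is
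$$R_t=\max_{b\in[k]}\sum_{s\le t}\langle\ell_{p_s}-\ell_b,\nu_s\rangle .$$
Its expectation dominates the pseudo-regret. A constant $\nu_t$ gives the stochastic regime, and point masses give individual sequences. For an interval $I$ of rounds, write $\mu_I=\sum_{t\in I}\nu_t$ and $\bar\nu_I=\mu_I/|I|$.

**Local Complexity.** For $\Lambda>0$ and a nonempty set $\mathcal K\subseteq[k]$, define
$$\mathcal D_\Lambda^{\mathcal K}(\mu)=\inf_{p\in\mathcal P_k:\,p(\mathcal K)\ge1/2}\ \max\big\{\Delta_p(\mu'):\ \mu'\in\mathbb R^d_+,\ \|\mu'\|_1=\|\mu\|_1,\ H_p^2(\mu,\mu')\le\Lambda\big\}. \tag{1}$$
We write $\mathcal D_\Lambda=\mathcal D_\Lambda^{[k]}$, in which $p$ is unrestricted.

Thus $\mathcal D_1(n\nu)$ is the smallest $n$-round regret that a fixed $p$ guarantees in all stochastic environments that $p$ cannot distinguish from $\nu$. It is a finite-horizon Hellinger analogue of the program of Komiyama et al. (2015). By homogeneity,
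$$\mathcal D^{\mathcal K}_\Lambda(\mu)=\Lambda\,\mathcal D^{\mathcal K}_1(\mu/\Lambda). \tag{2}$$

## 3 Pessimistic Defensive Forecasting

The algorithm runs in epochs. This section describes one epoch, with rounds numbered from its start. Fix $\delta\in(0,1)$ and $\eta>0$. Suppose we are given predictable references $r_t\in\mathcal P_k$ and predictable exploration rates $w_{t,c}\in[\frac1{k(1+T)},\frac1k]$ that are nonincreasing in $t$.

In round $t$, the learner *probes* each action $c$ with probability $w_{t,c}$, and otherwise draws its action from some $u_t\in\mathcal P_k$. Thus $p_t=p_t(u_t)$, where $p_t(u)=w_t+(1-\|w_t\|_1)u$. The estimator
$$\hat y_{t,c,\sigma}=\mathbb 1[c\text{ is probed and }\sigma_t=\sigma]/w_{t,c}$$
has conditional mean $(S_c\nu_t)_\sigma$.

We test forecasts by betting against them. Let $J=\lceil\log_2(kT(1+T))\rceil$. Let $\mathcal I$ be the set of triples $i=(c,\sigma,\theta)$ with $c\in[k]$, $\sigma\in[m]$, and $\theta\in\{0,\pm2^{-1},\dots,\pm2^{-J}\}$. For a sequence $z_1,z_2,\ldots\in\mathcal P_d$, put
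$$\theta^i_s=\theta\,\mathbb 1[|\theta|\le w_{s,c}/2],\qquad W_t^i(z)=\prod_{s\le t}\Big(1+\theta_s^i\big(\hat y_{s,c,\sigma}-(S_cz_s)_\sigma\big)\Big).$$
Every factor lies in $[1/2,3/2]$.

We choose $u_t$ and the forecast $f_t$ as a saddle point of the matrix game
$$\min_{u\in\mathcal P_k}\max_{z\in\mathcal P_d}\big\langle g_t+\eta(\ell_{p_t(u)}-\ell_{r_t}),z\big\rangle,\qquad g_t=\frac{\sum_{i=(c,\sigma,\theta)}W^i_{t-1}(f)\,\theta^i_t\,S_c^\top e_\sigma}{\sum_iW_{t-1}^i(f)}. \tag{3}$$
Since $u_t$ is a best response to $f_t$,
$$\Delta_{p_t}(f_t)=\sum_cw_{t,c}\Delta_c(f_t). \tag{4}$$

Set $\iota=\log(2|\mathcal I|T/\delta)$ and $L=36m\iota$, and define
$$\mu_t=\sum_{s\le t}\nu_s,\qquad \hat\mu_t=\sum_{s\le t}f_s,\qquad Z_t=\max_i\log W_t^i(f)\ge0,$$
$$\mathcal M_t=\big\{\mu\in t\mathcal P_d:\ w_{t+1,c}H_c^2(\hat\mu_t,\mu)\le L\text{ for all }c\big\}.$$

**Lemma 1.** *With probability at least $1-\delta/T$, the following hold for all rounds $t$ of the epoch.*

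1. $\sum_{s\le t}\langle\ell_{p_s}-\ell_{r_s},\nu_s-f_s\rangle\le(\iota-Z_t)/\eta$.
2. *If $Z_t\le2\iota$, then $\mu_t\in\mathcal M_t$.*

Proofs not given in the main text are in Appendix A.

Let $G_{t,c}=\sum_{s\le t}\Delta_c(f_s)$ and $G_t^*=\min_cG_{t,c}$. Then $G_t^*=V(\hat\mu_t)-\sum_{s\le t}V(f_s)$ and $G_{t,c}=G_t^*+\Delta_c(\hat\mu_t)$. Hence the regret of the epoch, $\sum_{s\le t}\langle\ell_{p_s},\nu_s\rangle-V(\mu_t)$, equals
$$\underbrace{\sum_{s\le t}\langle\ell_{p_s}-\ell_{r_s},\nu_s-f_s\rangle}_{\text{forecast term}}+\underbrace{\sum_{s\le t}\Delta_{p_s}(f_s)}_{\text{exploration term}}+\underbrace{\sum_{s\le t}\langle\ell_{r_s},\nu_s-f_s\rangle-V(\mu_t)+V(\hat\mu_t)}_{\text{reference term}}-\,G_t^*. \tag{5}$$

## 4 General Case

### 4.1 Proposed Algorithm

Let $\kappa=1+2\log k$ and $\lambda=\log(1+T)$. An epoch has a budget $B\ge\lambda$ and a set $\mathcal T_t$ of trusted actions, starting from $\mathcal T_1=[k]$. It uses
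$$\eta=\frac{\iota}{5\kappa B},\qquad w_{t,c}=\frac1k\Big(1+\frac{\lambda G_{t-1,c}}{\kappa B}\Big)^{-1},\qquad r_t=\text{uniform on }\mathcal T_t, \tag{6}$$
$$\mathcal T_{t+1}=\big\{a\in\mathcal T_t:\ |\Delta_a(\mu)-\Delta_a(\hat\mu_t)|\le B\text{ for all }\mu\in\mathcal M_t\big\}. \tag{7}$$
A trusted action need not be good. We require only that its gap be known.

> **Algorithm 1.** Set $B=\lambda$ and start an epoch. In round $t$ of the current epoch:
>
> 1. Compute (6), solve (3), play, and observe the signal.
> 2. If $G_t^*+Z_t/\eta>10\kappa B$, start a new epoch with the same $B$.
> 3. Otherwise compute (7). If $\mathcal T_{t+1}=\emptyset$, double $B$ and start a new epoch.

A new epoch discards everything except $B$. Each round requires one $k\times d$ matrix game and $O(k^2)$ convex programs over $\mathcal M_t$. The algorithm's *certificate* in round $t$ of the game is $U_t=20\kappa B$, where $B$ is the budget in force. It is known before the round is played.

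### 4.2 Regret Analysis for General Games

**Theorem 2.** *Let $\Lambda=50k\lambda L=O(km\log T\log(kmT/\delta))$. For any game and any opponent, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$R_t\le U_t\le20\kappa\Big(\lambda+26|\mathcal K|\Big(1+\max_{I\subseteq[t]}\mathcal D^{\mathcal K}_\Lambda(\mu_I)\Big)\Big) \tag{8}$$
*for all $t\le T$ and all nonempty $\mathcal K\subseteq[k]$, where $I$ ranges over intervals.*

By (2), the choice $\mathcal K=[k]$ gives
$$R_T=O\big(k^2m\log k\,\log T\,\log(kmT/\delta)\big)\cdot\Big(1+\max_I\sup_{n\le|I|}\mathcal D_1(n\bar\nu_I)\Big).$$
The choice $\mathcal K=\{a\}$ gives the same bound for $\mathcal D_1^{\{a\}}$, with $km$ in place of $k^2m$.

The proof uses two lemmas about a single epoch. Both hold on the event of Lemma 1.

**Lemma 3.** *The regret of the first $t$ rounds of an epoch is at most $10\kappa B-G_t^*-Z_t/\eta$.*

**Lemma 4.** *Suppose an epoch reaches Step 3 in its round $t$. If $B>13|\mathcal K|\big(1+\max_{s\le t}\mathcal D_\Lambda^{\mathcal K}(\mu_s)\big)$ for some $\mathcal K$, then $\mathcal T_{t+1}\ne\emptyset$.*

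**Proof of Theorem 2.** There are at most $T$ epochs. Apply Lemma 1 conditionally on the history at the start of each, and take a union bound.

The total regret is at most the sum of the regrets of the epochs. By Lemma 3, an epoch ended by Step 2 has negative regret, and every epoch has regret at most $10\kappa$ times its budget. If $B$ is the current budget, the earlier epochs ended by Step 3 had budgets $B/2,B/4,\dots$. Hence $R_t\le20\kappa B=U_t$.

By Lemma 4, a budget is doubled only if it is at most $13|\mathcal K|(1+\max_I\mathcal D_\Lambda^{\mathcal K}(\mu_I))$ for every $\mathcal K$. This gives the second inequality. ∎

**Remark.** The certificate lets us keep any worst-case guarantee almost exactly. Suppose another algorithm has expected regret at most $R\le T$ for every horizon up to $T$, and switch to it as soon as $U_t>\epsilon R$. Up to an additive $2\delta T$, the expected regret is then at most $(1+\epsilon)R$. By Markov's inequality, it is also at most $1+1/\epsilon$ times the expected right-hand side of (8).

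## 5 Locally and Globally Observable Cases

The *cell* of action $a$ is $\{\nu\in\mathcal P_d:\Delta_a(\nu)=0\}$. Let $\Pi$ contain one action for each full-dimensional cell. A pair $e=\{a,b\}\subseteq\Pi$ is an *edge* if the two cells share a facet. Let $N_e$ be the set of actions whose loss vectors lie on the segment $[\ell_a,\ell_b]$.

Call $e$ *easy* if $\ell_a-\ell_b\in\sum_{c\in N_e}\operatorname{Im}S_c^\top$, and *hard* otherwise. A game is locally observable if all edges are easy. It is globally observable if $\ell_a-\ell_b\in\sum_{c\in[k]}\operatorname{Im}S_c^\top$ for all edges. Degenerate and duplicate actions are allowed.

Let $\Delta_{\rm easy}(\nu)$ be the minimum of $\max_{a\in e}\Delta_a(\nu)$ over easy edges, with $\min\emptyset=\infty$, and define $\Delta_{\rm hard}(\nu)$ likewise. Let $v(\nu)=\max_c(1-\|S_c\nu\|_\infty)$. In this section, $O(\cdot)$ hides constants that depend only on the game.

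**Lemma 5.** *In a globally observable game, for all $\nu\in\mathcal P_d$ and $n,\epsilon,\Lambda>0$,*
$$\mathcal D_\Lambda(n\nu)=O\Big(\Lambda+n\epsilon+\frac{\Lambda v(\nu)}{\Delta_{\rm easy}(\nu)+\epsilon}+\frac{\Lambda}{\Delta_{\rm hard}(\nu)+\epsilon}+\frac{\Lambda v(\nu)}{(\Delta_{\rm hard}(\nu)+\epsilon)^2}\Big).$$

Let $M=\max_c\min_\sigma\sum_{t\le T}(1-(S_c\nu_t)_\sigma)\le T$. For deterministic feedback and an individual sequence, $M$ is at most the number of rounds whose outcome differs from the most frequent one.

**Corollary 6.** *In a globally observable game, the following hold on the event of Theorem 2.*

**(a) Arbitrary sequences.** *We have $R_T=O((\Lambda MT)^{1/3}+\sqrt{\Lambda T}+\Lambda)$. If the game is locally observable, then $R_T=O(\sqrt{\Lambda M}+\Lambda)$.*

**(b) Gaps and corruptions.** *Let $a^*\in\Pi$, $\Delta\in(0,1]$, and $C\ge0$. Suppose $\langle\ell_b-\ell_{a^*},\mu_I\rangle\ge\Delta|I|-C$ for all intervals $I$ and all $b\in\Pi\setminus\{a^*\}$. Then*
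$$R_T=O\Big(\frac{\Lambda}{\Delta^2}+\Big(\frac{\Lambda C^2}{\Delta^2}\Big)^{1/3}\Big),\qquad\text{and}\qquad R_T=O\Big(\frac\Lambda\Delta+\sqrt{\frac{\Lambda C}{\Delta}}\Big)\ \text{ if the game is locally observable.}$$

**(c) Easy regions.** *Suppose $\Delta_{\rm hard}(\bar\nu_I)\ge\Delta\in(0,1]$ whenever $|I|\ge n_0$. Then $R_T=O(\sqrt{\Lambda M}+\Lambda/\Delta^2+\Lambda^{1/3}n_0^{2/3})$.*

**Proof.** Apply Lemma 5 to an interval of length $n$, with $v=v(\bar\nu_I)$, and note that $nv\le M$.

For (a), take $\epsilon=\max\{(\Lambda v/n)^{1/3},(\Lambda/n)^{1/2}\}$. If there are no hard edges, let $\epsilon\downarrow\sqrt{\Lambda v/n}$ instead.

For (b), intervals with $n\ge2C/\Delta$ have $\Delta_{\rm easy},\Delta_{\rm hard}\ge\Delta/2$, and we let $\epsilon\downarrow0$. For (c), let $\epsilon\downarrow\sqrt{\Lambda v/n}$ when $n\ge n_0$. In both parts, treat the shorter intervals as in (a), using $\sqrt{\Lambda n}\le\Lambda+\Lambda^{1/3}n^{2/3}$. ∎

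Part (b) covers a stochastic environment $\nu^*$ with corruptions, by taking $C=2\sum_t\max_a|\langle\ell_a,\nu_t-\nu^*\rangle|$. It matches the dependence on $T$, $\Delta$, and $C$ in Tsuchiya et al. (2023), now with a single algorithm and with high probability.

Part (c) extends Theorem 2 of Bartók et al. (2012) to adversarial sequences. For example, dynamic pricing is a hard game in which consecutive prices form easy edges. Its regret is therefore $\tilde O(\sqrt T)$ against any buyer sequence for which no two nonadjacent prices are both nearly optimal on a window of length at least $T^{3/4}$.

## 6 Lower Bounds

Let $\delta_0=1/(16k\lceil\log_2(T+1)\rceil)$. Call an algorithm for horizon $n\le T$ *self-certifying* if it outputs a number $U\ge0$ such that
$$\mathbb P_\nu\Big(\sum_{t\le n}\Delta_{A_t}(\nu)>U\Big)\le\delta_0\quad\text{in every stochastic environment }\nu .$$
Let $\mathrm{OPT}_n(\nu)$ be the infimum, over these algorithms, of the median of $U$ under $\nu$.

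Algorithm 1 with $\delta\le\delta_0/2$ is self-certifying with $U=2U_n+\log(2/\delta_0)$, because $\mathbb E e^X\le e^{2\mathbb EX}$ for $X\in[0,1]$.

**Theorem 7.** *For every game, every $\nu$, and every integer $n\le T$, we have $\mathcal D_{\delta_0/k}(n\nu)\le2k\,\mathrm{OPT}_n(\nu)$. Consequently, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$R_T\le U_T\le\operatorname{poly}\big(k,m,\log(T/\delta)\big)\Big(1+\max_I\max_{n\le|I|}\mathrm{OPT}_n(\bar\nu_I)\Big)$$
*for a universal polynomial.*

An algorithm with expected regret at most $R$ in all stochastic environments is self-certifying with $U=R/\delta_0$. So the adversarial regret of Algorithm 1 is also within such a polynomial factor of one plus the largest stochastic minimax regret over horizons up to $T$.

The next theorem rules out three ways of strengthening Theorem 2.

**Theorem 8.**

**(a) The factor $km$ is necessary.** *Let $N=(k-2)\lfloor(m-1)/2\rfloor\ge7$, let $s\ge1$ be an integer, and let $T\ge Ns$. There are a game and a family of stochastic environments such that every algorithm has $\mathbb E[R_T]\ge Ns/4$ in one of them, while each environment $\nu$ has an action $a$ with $\sup_n\mathcal D_1^{\{a\}}(n\nu)\le3200s$.*

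**(b) A larger radius cannot remove the factor $|\mathcal K|$.** *For each $K\ge2$ there is a game with $k=K^2+1$ and the following property. For $T=K(K+1)n$, there are sequences with $\max_I\mathcal D_\Lambda(\mu_I)\le n/K+2\sqrt{\Lambda T}$ for all $\Lambda$, such that every algorithm has $\mathbb E[R_T]\ge n/2$ on one of them. A factor $\Omega(\sqrt k)$ is thus needed for every $\Lambda=o(T)$.*

**(c) Prefixes do not suffice.** *There is a game with three actions and the following property. If $T$ is even, $K\ge1$, and an algorithm satisfies*
$$\mathbb E[R_T]\le K\Big(1+\max_{t\le T}\sup_{n\le t}\mathcal D_1(n\bar\nu_{[t]})\Big)$$
*for all fixed sequences $\nu_1,\dots,\nu_T$, then $K=\Omega(T^{2/15})$.*

## Appendix A. Omitted Proofs

### A.1 Proof of Lemma 1

Let $\bar W_t(z)$ be the average of $W_t^i(z)$ over $\mathcal I$, and let $\zeta_t=\eta\langle\ell_{p_t}-\ell_{r_t},\nu_t-f_t\rangle$, which is predictable. The conditional mean of $\bar W_t(f)/\bar W_{t-1}(f)$ is $1+\langle g_t,\nu_t-f_t\rangle$. Since $f_t$ is a maximizer in (3), we have $\langle g_t,\nu_t-f_t\rangle+\zeta_t\le0$.

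It follows from $1+x\le e^x$ that $\bar W_t(f)\exp(\sum_{s\le t}\zeta_s)$ is a nonnegative supermartingale. Also, $\bar W_t(\nu)$ is a nonnegative martingale. Both start at $1$. By Ville's inequality, both stay below $2T/\delta$ with probability at least $1-\delta/T$. Since $W^i_t\le|\mathcal I|\bar W_t$, this proves the first claim and gives $\log W_t^i(\nu)\le\iota$ for all $i$.

For the second claim, suppose $\log W_t^i(z)\le h$ for all $i$, where $h\ge1$. Fix $(c,\sigma)$, and write
$$w=w_{t+1,c},\qquad X=\sum_{s\le t}\hat y_{s,c,\sigma},\qquad Y=\sum_{s\le t}(S_cz_s)_\sigma .$$
We show that
$$w(\sqrt X-\sqrt Y)^2\le6h. \tag{9}$$
We may assume $X+Y>0$. The left side is at most $Q=w(X-Y)^2/(X+Y)$.

A test with $|\theta|\le w/2$ has bet in every round. Use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, and $(y-y')^2\le(y+y')/w$ for $y,y'\in[0,1/w]$. These give
$$h\ge\theta(X-Y)-\theta^2(X+Y)/w .$$
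The right side has maximum $Q/4$, attained at $\theta^*=w(X-Y)/(2(X+Y))\in[-w/2,w/2]$. If $|\theta^*|\ge2^{-J}$, some grid point lies between $\theta^*/2$ and $\theta^*$, and it gives $h\ge3Q/16$. Otherwise, $Q=2|\theta^*||X-Y|\le2^{1-J}T/w\le2$. This proves (9).

Apply (9) with $(z,h)=(\nu,\iota)$ and $(z,h)=(f,2\iota)$. The triangle inequality and summation over $\sigma$ yield
$$w_{t+1,c}H_c^2(\hat\mu_t,\mu_t)\le m(\sqrt{6\iota}+\sqrt{12\iota})^2\le L.\qquad∎$$

### A.2 Proof of Lemma 3

We bound the terms of (5). By Lemma 1, the forecast term is at most $5\kappa B-Z_t/\eta$.

**[Bounding the exploration term]** Fix $c$ and let $X_s=1+\lambda G_{s,c}/(\kappa B)$. Its increments lie in $[0,1]$. Since $x\le2\log(1+x)$ on $[0,1]$,
$$\sum_{s\le t}w_{s,c}\Delta_c(f_s)=\frac{\kappa B}{k\lambda}\sum_{s\le t}\frac{X_s-X_{s-1}}{X_{s-1}}\le\frac{2\kappa B}{k\lambda}\log X_t\le\frac{2\kappa B}{k}.$$
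By (4), the exploration term is at most $2\kappa B$.

**[Bounding the reference term]** Let
$$\xi_{s,a}=\Delta_a(\mu_s)-\Delta_a(\hat\mu_s)=\langle\ell_a,\mu_s-\hat\mu_s\rangle-V(\mu_s)+V(\hat\mu_s).$$
The reference term equals
$$\sum_{s\le t}\langle r_s,\xi_s-\xi_{s-1}\rangle=\langle r_t,\xi_t\rangle+\sum_{s<t}\langle r_s-r_{s+1},\xi_s\rangle .$$
The epoch did not end before round $t$. So for $s\le t$ we have $Z_{s-1}\le2\iota$, and hence $\mu_{s-1}\in\mathcal M_{s-1}$. For $a\in\mathcal T_s$, (7) then gives $|\xi_{s-1,a}|\le B$, so $|\xi_{s,a}|\le B+2\le3B$.

Both $r_s$ and $r_{s+1}$ are supported on $\mathcal T_s$, and
$$\|r_s-r_{s+1}\|_1=2\Big(1-\frac{|\mathcal T_{s+1}|}{|\mathcal T_s|}\Big)\le2\log\frac{|\mathcal T_s|}{|\mathcal T_{s+1}|}.$$
The reference term is therefore at most $3B(1+2\log k)=3\kappa B$. Adding the three bounds proves the lemma. ∎

### A.3 Proof of Lemma 4

Put $b=B/(13|\mathcal K|)>1$. Step 2 has not ended the epoch, so $G_s^*\le10\kappa B$ and $\mu_s\in\mathcal M_s$ for all $s\le t$.

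By (1), for each $1\le s\le t$ there is $q_s\in\mathcal P_k$ with $q_s(\mathcal K)\ge1/2$ such that
$$\mu\in s\mathcal P_d\ \text{ and }\ H^2_{q_s}(\mu_s,\mu)\le\Lambda\quad\Longrightarrow\quad\Delta_{q_s}(\mu)\le b. \tag{10}$$

**[The algorithm has explored enough]** We prove by induction on $s$ that
$$\Delta_{q_s}(\mu)\le b\quad\text{for all }\mu\in\mathcal M_s. \tag{11}$$
For $s=0$ this holds with any $q_0$, since $\mathcal M_0=\{0\}$. For $s\ge1$, let
$$\rho=\sum_c\frac{q_{s,c}}{w_{s+1,c}}=k\Big(1+\frac{\lambda\,(G_s^*+\Delta_{q_s}(\hat\mu_s))}{\kappa B}\Big).$$
Then $H_{q_s}^2(\mu_s,\hat\mu_s)\le L\rho$, and $H^2_{q_s}(\mu_s,\mu)\le4L\rho$ for every $\mu\in\mathcal M_s$. By (10), it suffices to show $4L\rho\le\Lambda$.

Let $\epsilon=\min\{1,\Lambda/(L\rho)\}$ and $\mu'=(1-\epsilon)\mu_s+\epsilon\hat\mu_s$. Convexity gives $H_{q_s}^2(\mu_s,\mu')\le\Lambda$, so
$$\langle\ell_{q_s}-\ell_{q_{s-1}},\mu'\rangle\le\Delta_{q_s}(\mu')\le b .$$
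By induction, $\Delta_{q_{s-1}}$ is at most $b+1\le2b$ at both $\mu_s$ and $\hat\mu_s$. The bound at $\mu_s$ gives $\langle\ell_{q_s}-\ell_{q_{s-1}},\mu_s\rangle\ge-2b$, and therefore $\langle\ell_{q_s}-\ell_{q_{s-1}},\hat\mu_s\rangle\le3b/\epsilon$. The bound at $\hat\mu_s$ then gives $\Delta_{q_s}(\hat\mu_s)\le5b/\epsilon\le B/\epsilon$.

Using $1/\epsilon\le1+L\rho/\Lambda$ and $\Lambda=50k\lambda L$, we obtain
$$\rho\le k(1+10\lambda+\lambda/\epsilon)\le12k\lambda+\rho/50 .$$
Thus $4L\rho\le49k\lambda L\le\Lambda$, which proves (11).

**[Some action stays trusted]** Choose $a\in\mathcal K$ with $q_{t,a}\ge1/(2|\mathcal K|)$. We show that $a$ passes the test (7) in every round $s\le t$.

Fix $\mu\in\mathcal M_s$ and let $e=\mu-\hat\mu_s$. For $s\le j\le t$ we have $\hat\mu_j+e\in\mathcal M_j$. Indeed, adding $f_{s+1}+\dots+f_j$ to both arguments does not increase $H_c^2$, and the exploration rates do not increase.

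Put $x_c=\langle\ell_c,e\rangle$ and $\phi_j=V(\hat\mu_j+e)-V(\hat\mu_j)$. Then
$$x_c-\phi_j=\Delta_c(\hat\mu_j+e)-\Delta_c(\hat\mu_j).$$
Gaps are nonnegative, so (11) yields
$$\sum_cq_{j,c}\,|x_c-\phi_j|\le2b. \tag{12}$$

Since $q_j(\mathcal K)\ge1/2$, every $\phi_j$ is within $4b$ of one of the numbers $x_c$, $c\in\mathcal K$. These numbers do not depend on $j$, and $|\phi_{j+1}-\phi_j|\le1\le b$. The segment between $\phi_s$ and $\phi_t$ is therefore covered by $|\mathcal K|$ intervals of length $9b$, so $|\phi_t-\phi_s|\le9|\mathcal K|b$.

By (12) with $j=t$, we also have $|x_a-\phi_t|\le4|\mathcal K|b$. Consequently,
$$|\Delta_a(\mu)-\Delta_a(\hat\mu_s)|=|x_a-\phi_s|\le13|\mathcal K|b=B .$$
Hence $a\in\mathcal T_{t+1}$. ∎

### A.4 Proof of Lemma 5

By (2), we may take $\Lambda=1$. Write $v=v(\nu)$, and let $a^*\in\Pi$ be optimal at $\nu$.

We use the standard fact that each $b\in\Pi$ is joined to $a^*$ by a path of edges whose vertices have gaps at most $\Delta_b(\nu)$. To see this, take a generic segment from an interior point $z$ of the cell of $a^*$ to an interior point of the cell of $b$. It crosses only facets. By concavity of $V$, the successive optimal actions have nondecreasing losses at $z$. Now let $z\to\nu$ along a subsequence on which the path is constant.

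Let $O_e=N_e$ for easy edges and $O_e=[k]$ for hard edges. By observability, there is $c_{\mathcal G}\ge1$ such that every edge $e=\{a,b\}$ satisfies
$$|\langle\ell_a-\ell_b,\nu'-\nu\rangle|\le c_{\mathcal G}\max_{c\in O_e}\|S_c(\nu'-\nu)\|_1\le c_{\mathcal G}\max_{c\in O_e}\big(4\sqrt v\,H_c+2H_c^2\big), \tag{13}$$
where $H_c=H_c(\nu,\nu')$. For the second inequality, bound the norm by twice the sum over all signals except the most likely one under $\nu$. Then use $|x-y|\le2\sqrt x\,|\sqrt x-\sqrt y|+(\sqrt x-\sqrt y)^2$ and the Cauchy–Schwarz inequality.

Set
$$\gamma_e=\max_{a\in e}\Delta_a(\nu)+\epsilon,\qquad n_e=(6kc_{\mathcal G})^2\Big(\frac1{\gamma_e}+\frac v{\gamma_e^2}\Big).$$
Suppose first that $\sum_e|O_e|n_e\le n$. Define $np$ by giving, for each edge $e$, weight $n_e$ to every action in $O_e$, and giving the remaining weight to $a^*$.

If $nH_p^2(\nu,\nu')\le1$, then (13) is at most $\gamma_e/k$. Summing along the paths gives $|\langle\ell_b-\ell_{a^*},\nu'-\nu\rangle|\le\Delta_b(\nu)+\epsilon$ for $b\in\Pi$. Thus $\Delta_{a^*}(\nu')\le\epsilon$ and $\Delta_b(\nu')\le2(\Delta_b(\nu)+\epsilon)$. In particular, the actions in $N_e$ have gaps at most $2\gamma_e$ under $\nu'$. Hence
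$$n\Delta_p(\nu')\le n\epsilon+2k\sum_{e\text{ easy}}n_e\gamma_e+k\sum_{e\text{ hard}}n_e,$$
which is the claimed bound.

If $\sum_e|O_e|n_e>n$, increase $\epsilon$ until equality holds. No weight remains for $a^*$, so the term $n\epsilon$ disappears, and the other terms do not increase. ∎

### A.5 Proof of Theorem 7

Let $N_c$ be the number of plays of action $c$, and regard the signals of each action as read from a separate i.i.d. list. Let $E$ be an event determined by the learner's history on which $N_c\le n_c$ for all $c$. Then $E$ depends only on the learner's randomness and the first $n_c$ entries of each list. Data processing and subadditivity of the squared Hellinger distance give
$$\Big(\sqrt{\mathbb P_\nu(E)}-\sqrt{\mathbb P_{\nu'}(E)}\Big)^2\le\sum_cn_cH_c^2(\nu,\nu'). \tag{14}$$

Fix a self-certifying algorithm with $\mathbb P_\nu(U\le r)\ge1/2$. Start with $n_c=n$ for all $c$. As long as there are $a$ and $\nu'$ with
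$$\sum_cn_cH_c^2(\nu,\nu')\le\delta_0\qquad\text{and}\qquad n_a\Delta_a(\nu')>2r,$$
replace $n_a$ by $\lfloor n_a/2\rfloor$. This happens at most $k\lceil\log_2(T+1)\rceil$ times.

Consider the event $\{U\le r,\ N_c\le n_c\text{ for all }c\}$. One replacement removes the part of this event on which $N_a>n_a/2$. On that part the certificate is false under $\nu'$. So the part has probability at most $\delta_0$ under $\nu'$, and at most $4\delta_0$ under $\nu$ by (14). The total probability removed is at most $1/4$.

The final event is therefore nonempty, which forces $n\le\sum_cn_c\le kn$. Let $p$ be proportional to the final $(n_c)$. If $nH_p^2(\nu,\nu')\le\delta_0/k$, then $\sum_cn_cH_c^2(\nu,\nu')\le\delta_0$, and so
$$n\Delta_p(\nu')\le\sum_cn_c\Delta_c(\nu')\le2kr .$$
This proves the first claim.

For the second, homogeneity gives
$$\mathcal D_\Lambda(\mu_I)=\frac{k\Lambda}{\delta_0}\,\mathcal D_{\delta_0/k}(n'\bar\nu_I),\qquad n'=\frac{\delta_0|I|}{k\Lambda}.$$
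If $n'<1$, the last complexity is at most $1$. Otherwise it is at most twice its value at $\lfloor n'\rfloor$, because $\mathcal D_\Lambda(n\nu)/n$ is nonincreasing in $n$. Theorem 2 completes the proof. ∎

### A.6 Proof of Theorem 8

**[Part (a)]** Let $r=\lceil N/2\rceil$. There is a matrix $A\in\mathbb F_2^{r\times N}$ with two properties:

- Distinct codewords $zA$ differ in more than $N/20$ positions.
- The first unit vector is not in the span of any $N/20$ or fewer columns.

Indeed, there are at most $2^{0.3N}$ subsets of size at most $N/20$. A random matrix therefore fails with probability at most $2^{0.3N}(2^{r-N}+2^{-r})<1$.

The outcomes are the vectors $z\in\mathbb F_2^r$. Two actions $a\in\{0,1\}$ have loss $\mathbb 1[a\ne z_1]$ and give no information. Each of the other $k-2$ actions has loss $1$ and owns $\lfloor(m-1)/2\rfloor$ positions of the codeword. With probability $\theta=1/(40s)$, it reveals a uniformly random one of these positions and its bit. Otherwise it returns a blank.

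Let $\nu$ be the point mass at $z$. If $n\le80/\theta$, the complexity is at most $n$. Otherwise, spread weight $40/\theta$ evenly over the informative actions and give the rest to action $z_1$. Counting the signals that are impossible under $z$ gives $nH_p^2(\nu,\nu')\ge2(1-\nu'_z)$. Every $\nu'$ admitted in (1) thus has $\nu'_z\ge1/2$, so $z_1$ remains optimal. Hence $\mathcal D_1^{\{z_1\}}(n\nu)\le80/\theta=3200s$ for all $n$.

Now draw $z$ uniformly. By Markov's inequality, before each of the first $Ns$ rounds, at most $N/20$ bits have been revealed with probability at least $1/2$. In that case $z_1$ is conditionally uniform, and the expected regret of the round is at least $1/2$. The average regret is therefore at least $Ns/4$.

**[Part (b)]** The actions are a baseline and the pairs $(j,i)$ with $j\in[K]$ and $0\le i<K$. The outcomes and losses are as follows.

| outcome | losses |
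|---|---|
| $(j,+)$ | $1/K$ for each action $(j,i)$, and $0$ for all others |
| $(j,-)$ | $i/K$ for each action $(j,i)$, and $1$ for all others |
| $\dagger(j,i)$ | $1$ for action $(j,i)$, and $0$ for all others |
| null | $0$ for all actions |

Every action reveals the outcome except for its sign. Block $j$ consists of $n$ rounds of $(j,+)$, followed by $n$ rounds of each of $\dagger(j,0),\dots,\dagger(j,K-1)$ in order. The base sequence consists of blocks $1,\dots,K$. Its $j$-th variant consists of blocks $1,\dots,j-1$, then $n$ rounds of $(j,-)$, and then null outcomes.

Take an interval, and let $j$ be the last block begun by its end. Let $i$ be the first index whose $\dagger(j,i)$ rounds are not complete by that time, with $i=K$ if all are complete. Select action $(j,i+1)$, or the baseline if $i+1\ge K$.

We claim that this action has regret at most $n/K$ on the interval, whatever the signs. Actions outside group $j$ are no better than the baseline, and the actions $(j,i')$ with $i'<i$ are no better than the selected one. In both cases, any advantage from signed rounds is at most $n$ and is followed by a penalty of $n$ within the interval. The baseline and the remaining actions of group $j$ gain at most $1/K$ per signed round of block $j$. This proves the claim.

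Every $\mu'$ admitted in (1) is within $\ell_1$-distance $2\sqrt{\Lambda T}$ of a vector that differs from $\mu_I$ only in how mass is split between signs. This gives the bound on $\mathcal D_\Lambda$.

Let $\alpha_j$ be the expected fraction of the signed rounds of block $j$ in which the learner plays outside group $j$. It is the same for the base sequence and for the $j$-th variant. If all $\alpha_j\le1/2$, the regret to the baseline on the base sequence is at least $n/2$. If some $\alpha_j>1/2$, the regret to $(j,0)$ on the $j$-th variant is at least $n/2$.

**[Part (c)]** There are four outcomes $o,o',x^+,x^-$. Actions $1$ and $2$ have the loss pairs $(0,0),(0,1),(0,1),(1,0)$, respectively, and reveal only whether the outcome is in $\{o,o'\}$. Action $3$ has loss $1$ and reveals the outcome. We use three bounds.

- If $\nu$ is supported on $\{o,o'\}$, playing action $1$ shows that $\mathcal D_1(n\nu)\le1$.
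- If the gap between actions $1$ and $2$ is at least $g$, then $\mathcal D_1(n\nu)\le4/g^2$.
- In all cases, $\mathcal D_1(n\nu)\le3n^{2/3}$.

The last two follow from $\|\nu-\nu'\|_1\le2H_3(\nu,\nu')$, by giving weight $\min\{n,4/g^2\}$ or $\min\{n,n^{2/3}\}$ to action $3$ and the rest to an optimal action.

Define environment $(\epsilon,\gamma)$ as follows. In the first half, the outcome is $o'$ with probability $\epsilon$ and $o$ otherwise. In the second half, it is $x^\pm$ with probability $(1\pm\gamma)/2$. Let $N'$ and $N''$ count the plays of action $3$ in the two halves, and set $\epsilon=1/(20K)$.

The assumed bound for the constant sequence $o$ gives $\mathbb E_{0,0}[N']\le2K$. By coupling until the first observed $o'$, the learner's histories under $(0,0)$ and $(\epsilon,0)$ are within total variation $2K\epsilon=0.1$.

Under $(\epsilon,0)$, every prefix average is either supported on $\{o,o'\}$ or has gap at least $\epsilon/2$. The regret is at least $\mathbb E[N'']/2$, so $\mathbb E_{\epsilon,0}[N'']\le34K/\epsilon^2$. With $Q=340K/\epsilon^2$, it follows that $\mathbb P_{0,0}(N''\le Q)\ge0.8$.

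Hence, for some $a\in\{1,2\}$, the event that $N''\le Q$ and $a$ is played at most $T/4$ times in the second half has probability at least $0.4$ under $(0,0)$. Take $|\gamma|=1/(10\sqrt Q)$, with the sign that makes $a$ optimal. Each revealed outcome of the second half contributes at most $\gamma^2$ to the right side of (14). So the same event has probability at least $(\sqrt{0.4}-0.1)^2\ge1/4$ under $(0,\gamma)$.

The regret in that environment is at least $|\gamma|T/16=\Omega(T/K^{3/2})$. By assumption, it is at most $4KT^{2/3}$. Therefore $K=\Omega(T^{2/15})$. ∎
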